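# Wasserstein Distributionally Robust Submodular Maximization: Optimal Guarantees for a Single Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a single feasible set can approximate distributionally robust submodular maximization under Wasserstein ambiguity. The utility is any monotone submodular function of the random states of the selected items, and the constraint is any matroid. We give a polynomial-time algorithm with ratio $\Omega(\log\log N/\log N)$ on instances of size $N$. If the robust optimum is at least a fraction $\kappa$ of the nominal optimum, the ratio improves to $\max_{\ell\ge1}(1-\tau_\ell/\kappa)/\ell-\epsilon$, where $\tau_\ell=\mathbb E(\mathrm{Poi}(1)-\ell)_+$. Both ratios are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first up to a constant factor and the second up to $\epsilon$. The hardness already holds for movie recommendation under a cardinality constraint. Our main tool is a continuous greedy method that works with several scalings of a polymatroid at once.

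## 1. Introduction.

Many selection problems ask for a set of items whose joint value has diminishing returns and depends on random data. Examples are movies for an unknown user, sensors that may fail, and advertising channels of uncertain reach. The distribution of the data is usually known only through samples. Distributionally robust optimization responds by maximizing the worst expected value over all distributions near the empirical one. The Wasserstein distance is a standard measure of nearness, because it lets the adversary move samples to unseen points.

Lee, Ho-Nguyen and Lee [15] studied submodular maximization under Wasserstein ambiguity and obtained the value $(1-1/e)\mathrm{OPT}-\epsilon$ for the continuous problem. For the discrete problem, such as choosing $k$ movies, they suggested rounding the multilinear relaxation. However, the worst distribution depends on the chosen set, and rounding can lose all of the value (Section 3.1). For general robust submodular maximization no positive ratio is possible unless $\mathrm P=\mathrm{NP}$ [14], and the general methods return either a lottery over sets or an infeasible set. To our knowledge, no ratio was known for a single feasible set under Wasserstein ambiguity, even for movie recommendation.

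**Our contributions.** We settle this question for utilities that are monotone and submodular in the states of the selected items. No convexity in the uncertain parameter is assumed. Let $\mathrm{OPT}$ be the robust optimum, let $\mathrm{OPT}_0$ be the optimum under the empirical distribution, and put
$$\tau_\ell:=\mathbb E(\mathrm{Poi}(1)-\ell)_+,\qquad \alpha(\kappa):=\max_{\ell\in\{1,2,\dots\}}\frac{1-\tau_\ell/\kappa}{\ell}.$$

- For every radius and every matroid, we find a feasible set of robust value $\Omega(\log\log N/\log N)\cdot\mathrm{OPT}$, where $N$ is the size of the instance (Theorem 3). This order is optimal (Theorem 5). Both statements cover the movie recommendation problem of [15] with ratings in $[0,1]$, up to an exponentially small additive error in the algorithm.

- If $\mathrm{OPT}\ge\kappa\,\mathrm{OPT}_0$, the optimal ratio is $\alpha(\kappa)$ (Corollary 1 and Theorem 5). It tends to $1-1/e$ as $\kappa\to1$. It is about $0.396$ at $\kappa=1/2$ and about $0.186$ at $\kappa=1/100$.

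- Small relaxations remove the dependence on $N$ and $\kappa$. For the 2-Wasserstein ball, a feasible set attains $(1-1/e-\epsilon)\mathrm{OPT}$ against $79\%$ of the radius, and $0.44\,\mathrm{OPT}$ against $94\%$ of it (Theorem 2). A union of $O(\log(1/\epsilon))$ feasible sets attains $(1-\epsilon)\mathrm{OPT}$ against the full radius (Theorem 4).

- Two natural changes to the model rule out every positive ratio. One is to use a ground norm whose exponent differs from the order of the Wasserstein distance. The other is to assume convexity in the uncertain parameter, as in [15], in place of our assumption (Proposition 2).

## 2. Related work.

Krause et al. [14] proved that the minimum of several submodular functions cannot be approximated, and gave an algorithm that exceeds the budget by a logarithmic factor. Torrico et al. [23] extended this approach to matroids. For a polyhedral ambiguity set with $m$ vertices they use $O(\log(m/\epsilon))$ independent sets, but a Wasserstein ball can have exponentially many vertices. Lotteries over sets were studied by Wilder [24], by Kawase and Sumita [13], and, for $\chi^2$ ambiguity, by Staib et al. [21]. Their guarantees hold against an adversary who does not see the set that is drawn. Maehara [16] showed that conditional value-at-risk cannot be approximated by a single set. Orlin et al. [19] considered an adversary who deletes a bounded number of items, whereas a Wasserstein adversary has a budget only in expectation.

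Our starting point is the standard dual of the Wasserstein problem [3, 17]. Mukherjee and Panda [18] used parametric submodular minimization to find worst-case distributions for supermodular costs. Proposition 1 expresses the same inner structure through the polymatroids of Edmonds [9]. Our subject is the outer maximization.

We build on the continuous greedy algorithm [4] and on swap rounding [5]. The case $\ell=1$ of Theorem 1 is the guarantee of Sviridenko et al. [22] for a submodular plus a linear function, and the use of time-dependent weights is due to Feldman [11]. Poisson constants govern concave coverage problems [2, 8], where they come from rounding an explicit linear program. We obtain them for an arbitrary polymatroid given by an oracle. Our reduction adapts the partition systems of Feige [10] and of [2, 8]. The order $\log N/\log\log N$ is familiar from congestion minimization [6].

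## 3. Problem setting.

Let $(V,\mathcal I)$ be a loopless matroid of rank $k$ on $d$ items. Let $Q=\sum_{i\in[n]}q_i\delta_{\xi^i}$, with all $q_i>0$, be a distribution on a state space $\Xi\subseteq\mathbb R^A$. We consider
$$\max_{S\in\mathcal I}F_\theta(S),\qquad F_\theta(S):=\inf_{P\in\mathcal B_p(Q,\theta)}\mathbb E_{\xi\sim P}[f(S,\xi)].\tag{DR-SFM}$$
Here $p$ is a fixed positive integer and $\theta>0$. The Wasserstein ball $\mathcal B_p(Q,\theta)$ consists of the distributions on $\Xi$ that can be coupled with $Q$ so that $\mathbb E\|\xi-\zeta\|_p^p\le\rho:=\theta^p$. The ball used in [15] has $p=2$. We write $F=F_\theta$, and we denote the maxima of $F$ and $F_0$ over $\mathcal I$ by $\mathrm{OPT}$ and $\mathrm{OPT}_0$.

### 3.1. Motivation: rounding the multilinear relaxation.

In *movie recommendation*, $\xi_j\in[0,1]$ is a user's rating of movie $j$, the utility is $f(S,\xi)=\max_{j\in S}\xi_j$, and the constraint is $|S|\le k$.

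Take $p=2$, $\theta=k=1$, and one sampled user who gives every movie the rating $1$. The adversary can erase any one rating, so $\mathrm{OPT}=0$. At $x=(1/d,\dots,1/d)$, however, the multilinear extension is at least $1/e$ times the average rating. The adversary can lower the expected average rating by at most $1/\sqrt d$. The relaxation therefore has value at least $(1-1/\sqrt d)/e$, and no rounding scheme retains a positive fraction of it.

### 3.2. Definitions and structural assumptions.

**Assumption 1.** The coordinate set $A$ is partitioned into nonempty blocks $A_j$, $j\in V$. The state space is $\Xi=\prod_{a\in A}\Xi_a$ with $0\in\Xi_a\subseteq[0,1]$. The utility is $f(S,\xi)=u(\xi^S)$, where $\xi^S$ is obtained from $\xi$ by setting the blocks of items outside $S$ to zero. The function $u$ is monotone, satisfies $u(0)=0$, and is submodular:
$$u(\xi)+u(\zeta)\ge u(\xi\vee\zeta)+u(\xi\wedge\zeta).$$

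This is the item-state model of stochastic submodular maximization [1], with vector states and arbitrary correlations. It contains movie recommendation and every monotone submodular set function with randomly unavailable items. It also contains bipartite influence $\sum_v(1-\prod_{j\in S}(1-\xi_{jv}))$ and experimental design $\log\det(I+\sum_{j\in S}\xi_jv_jv_j^\top)$.

Until Section 5.4, each $\Xi_a$ is finite and $N:=n\sum_a|\Xi_a|$. All data are rational, and $u$ and the matroid are given by oracles. An algorithm is *efficient* if it runs in time polynomial in $N$ and in the bit lengths of the data and of the values of $u$, and succeeds with probability at least $2/3$.

Let $g$ be a monotone submodular function on subsets of a finite set $U$, with $g(\emptyset)=0$. Its polymatroid is $\mathcal P=\{y\in\mathbb R_+^U: y(Z)\le g(Z)\ \forall Z\subseteq U\}$. We write $|y|=y(U)$ and $g(e)=g(\{e\})$. For $\mu\ge0$ and $w\in\mathbb R_+^U$, the *rank of $w$ at scale $\mu$* is
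$$r_\mu(w):=\max\{|y|: y\le w,\ y\in\mu\mathcal P\}=\min_{Z\subseteq U}\{\mu g(Z)+w(U\setminus Z)\}.\tag{1}$$
The equality is due to Edmonds [9]. The rank can be computed in polynomial time by submodular minimization [20].

**Lemma 1.** *The rank is nondecreasing in $\mu$ and $w$. For nonnegative scales and vectors:*

(a) $r_{\mu+\mu'}(w+w')\ge r_\mu(w)+r_{\mu'}(w')$;

(b) $r_\mu(w+v)-r_\mu(w)\ge r_\mu(w'+v)-r_\mu(w')$ *whenever* $w\le w'$;

(c) $r_{t\mu}(w)\le t\,r_\mu(w)$ *for* $t\ge1$.

**Proposition 1.** *One can efficiently construct an oracle for a function $g$ as above, with $|U|\le N$ and $g(e)>0$ for all $e$, and vectors $c^j\in\mathbb R_+^U$, $j\in V$, such that the following holds. With $c^S:=\sum_{j\in S}c^j$, every $S\subseteq V$ satisfies*
$$F(S)=\max\Big\{0,\ \sup_{\mu>0}\frac{r_\mu(c^S)-\rho}{\mu}\Big\},\qquad r_\mu(c^S)\le\mu F_0(S).\tag{2}$$
*The construction does not depend on $\theta$. If $F(S)>0$, the supremum is attained in the interval $[\rho/g(U),\ |c^V|/\min_eg(e)]$.*

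Both proofs are in Appendix A. For fixed $\mu$, the numerator in (2) is a submodular function of $S$ minus a constant. Losing a factor $1-1/e$ in the first term may make the difference negative. We will instead enlarge $\mu$, which costs only a multiplicative factor, and recover all or nearly all of the first term.

## 4. Continuous greedy method.

In this section $\mathcal P$ is any polymatroid, $w^j\in\mathbb R_+^U$ are any vectors, and $m\in\mathbb R^V$ is a weight vector of arbitrary sign. Put $w^S=\sum_{j\in S}w^j$. By Lemma 1, the function $S\mapsto r_i(w^S)$ is monotone and submodular. Its multilinear extension is $H_i(x)=\mathbb E\,r_i(w^R)$, where $R$ contains each $j$ independently with probability $x_j$. Note that $H_0=0$.

The next lemma strengthens the usual continuous greedy inequality by the term $H_{i-1}$. Value already collected at one scale speeds up progress at the next.

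**Lemma 2.** *For all $x\in[0,1]^V$, $O\subseteq V$ and integers $i\ge1$,*
$$\nabla H_i(x)^\top\mathbf 1_O\ge r_1(w^O)+H_{i-1}(x)-H_i(x).$$

*Proof.* We apply Lemma 1(b) twice and then Lemma 1(a):
$$\begin{aligned}
\nabla H_i(x)^\top\mathbf 1_O&=\sum_{j\in O}\mathbb E\big[r_i(w^{R\setminus\{j\}}+w^j)-r_i(w^{R\setminus\{j\}})\big]\\
&\ge\sum_{j\in O}\mathbb E\big[r_i(w^R+w^j)-r_i(w^R)\big]\\
&\ge\mathbb E\big[r_i(w^R+w^O)-r_i(w^R)\big]\\
&\ge\mathbb E\big[r_{i-1}(w^R)+r_1(w^O)-r_i(w^R)\big].\qquad\blacksquare
\end{aligned}$$

Fix a target scale $\ell$ and a number of steps $T$. With $B_s\sim\mathrm{Bin}(s,1/T)$, define
$$\Psi_t:=\sum_{i=1}^\ell\mathbb P(B_{T-t}=\ell-i)\,H_i,\qquad t=0,\dots,T.$$

> **Algorithm 1.** Continuous greedy algorithm across scales.
>
> 1. Set $x_0=0$.
> 2. For $t=1,\dots,T$, compute an estimate $z_t$ of $\nabla\Psi_t(x_{t-1})$. Find a base $I_t$ of maximum weight for $m+z_t$, and set $x_t=x_{t-1}+\mathbf 1_{I_t}/T$.
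> 3. Merge $I_1,\dots,I_T$ into one base $S$ by swaps guided by $m^\top x+H_\ell(x)$, and return $S$.

**Theorem 1.** *Let $\ell\ge1$ be an integer, let $\delta\in(0,1)$, and put $\bar r=\max_jr_1(w^j)$. Algorithm 1 can be run in time polynomial in the input size, $\ell$ and $1/\delta$ so that, except with exponentially small probability, every base $O$ satisfies*
$$m(S)+r_\ell(w^S)\ge m(O)+(1-\tau_\ell)\,r_1(w^O)-\delta\bar r.$$

*Proof.* By Lemma 1, the first partial derivatives of $\Psi_t$ lie in $[0,\ell\bar r]$ and the second ones lie in $[-\ell\bar r,0]$. Take $T=\lceil2k^2\ell/\delta\rceil$. By Hoeffding's inequality, polynomially many samples give $\|z_t-\nabla\Psi_t(x_{t-1})\|_\infty\le\delta\bar r/(6k)$. Taylor's formula and the choice of $I_t$ then yield
$$\frac{m(I_t)}T+\Psi_t(x_t)-\Psi_t(x_{t-1})\ge\frac1T\Big(m(O)+\nabla\Psi_t(x_{t-1})^\top\mathbf 1_O-\frac{2\delta\bar r}3\Big).\tag{3}$$
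Since $B_{T-t+1}$ is distributed as $B_{T-t}$ plus an independent Bernoulli variable,
$$\Psi_{t-1}-\Psi_t=\frac1T\sum_{i=1}^\ell\mathbb P(B_{T-t}=\ell-i)\,(H_{i-1}-H_i).$$
Substituting Lemma 2 into (3) therefore gives
$$\frac{m(I_t)}T+\Psi_t(x_t)-\Psi_{t-1}(x_{t-1})\ge\frac1T\Big(m(O)+\mathbb P(B_{T-t}<\ell)\,r_1(w^O)-\frac{2\delta\bar r}3\Big).$$
We have $\Psi_0(0)=0$, $\Psi_T=H_\ell$ and $\frac1T\sum_{s=0}^{T-1}\mathbb P(B_s<\ell)=\mathbb E\min\{\ell,B_T\}$. Summing over $t$,
$$m^\top x_T+H_\ell(x_T)\ge m(O)+\mathbb E\min\{\ell,B_T\}\cdot r_1(w^O)-2\delta\bar r/3.$$
A concave function $\psi$ satisfies $\psi(z+v)\le\psi(z)+v(\psi(z+1)-\psi(z))$ for integers $v\ge0$, with equality for $v\in\{0,1\}$. So replacing a Bernoulli summand by a Poisson variable of the same mean cannot increase $\mathbb E\psi$. Hence $\mathbb E\min\{\ell,B_T\}\ge\mathbb E\min\{\ell,\mathrm{Poi}(1)\}=1-\tau_\ell$.

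It remains to round, which we do as in [5]. Suppose that the current point $x$ is a convex combination of bases in which $I\ne I'$ have weights $\lambda,\lambda'$. By symmetric exchange, there are $j\in I\setminus I'$ and $j'\in I'\setminus I$ such that $I-j+j'$ and $I'-j'+j$ are bases. Performing one of these two swaps moves $x$ to $x+\lambda(e_{j'}-e_j)$ or to $x-\lambda'(e_{j'}-e_j)$. The function $m^\top x+H_\ell(x)$ is convex along this line, so one of the two moves does not decrease it. At most $k$ swaps merge two bases, and at most $kT$ swaps merge all of them. We compare the moves using the exact value of $m^\top x$ and estimates of $H_\ell$ within $\delta\bar r/(6kT)$. The total loss is at most $\delta\bar r/3$. $\blacksquare$

The loss $\tau_\ell$ decays factorially. Indeed, $(z-\ell)_+\le\binom z{\ell+1}$ for integers $z\ge0$, so
$$\tau_\ell\le1/(\ell+1)!.\tag{4}$$

## 5. Distributionally robust submodular maximization.

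We return to (DR-SFM) and use the polymatroid of Proposition 1. The guarantees below are trivial if $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$. Let $W_\mu$ be the maximum of $r_\mu(c^O)$ over all bases $O$. Let $\mu^*$ attain the supremum in (2) for an optimal set. Then
$$\rho+\mu^*\mathrm{OPT}\le W_\mu\le\mu\,\mathrm{OPT}_0\qquad\text{for all }\mu\ge\mu^*.\tag{5}$$
Each algorithm tries every $\mu$ in a geometric grid covering the interval of Proposition 1. It returns the set for which the lower bound from (2) is largest. We may therefore assume that we know some $\mu\in[\mu^*,(1+\delta)\mu^*]$, at a cost polynomial in $1/\delta$ and the input size.

### 5.1. Constant-factor guarantees.

**Theorem 2.** *Suppose Assumption 1 holds and $\epsilon\in(0,1/2)$. Each of the following can be found efficiently, in time polynomial also in $1/\epsilon$.*

(a) *A set $S\in\mathcal I$ with*
$$F(S)\ge\max_{\ell\ge1}\frac{\mathrm{OPT}-\tau_\ell\,\mathrm{OPT}_0}\ell-\epsilon\,\mathrm{OPT}_0.$$

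(b) *For any fixed integer $\ell\ge1$, a set $S\in\mathcal I$ with*
$$F_{\theta'}(S)\ge\frac{1-\tau_\ell-\epsilon}\ell\,\mathrm{OPT},\qquad\text{where }\theta'=(1-\tau_\ell-\epsilon)^{1/p}\,\theta.$$

*Proof.* Let $\delta=\epsilon/2$. Apply Theorem 1 to the polymatroid $\mu\mathcal P$ with $w^j=c^j$ and $m=0$. Every item lies in a base, so $\bar r\le W_\mu$ and
$$r_{\ell\mu}(c^S)\ge(1-\tau_\ell-\delta)W_\mu.$$
By (5) and $\mu^*\ge(1-\delta)\mu$,
$$\begin{aligned}
r_{\ell\mu}(c^S)-\rho&\ge(1-\delta)\mu\,\mathrm{OPT}-(\tau_\ell+\delta)\mu\,\mathrm{OPT}_0,\\
r_{\ell\mu}(c^S)-(\theta')^p&\ge(1-\tau_\ell-\delta)(1-\delta)\mu\,\mathrm{OPT}.
\end{aligned}$$
Divide by $\ell\mu$ and use (2). For (a), it suffices to try all $\ell\le1/\epsilon$, since larger $\ell$ make the claimed bound negative. $\blacksquare$

**Corollary 1.** *For fixed $\kappa,\epsilon>0$, there is an efficient algorithm with ratio $\alpha(\kappa)-\epsilon$ on all instances with $\mathrm{OPT}\ge\kappa\,\mathrm{OPT}_0$.*

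### 5.2. A guarantee for every radius.

The ratio $\mathrm{OPT}/\mathrm{OPT}_0$ may be exponentially small. In that case even the sampling error of Algorithm 1 exceeds the optimum. The next lemma shows that a moderately larger scale recovers $W_\mu$ with no loss at all.

**Lemma 3.** *Let $\ell$ be the least integer with $\ell!\ge128kN^3$. Given $\mu>0$, one can efficiently find a base $S$ with $r_{(4\ell+4)\mu}(c^S)\ge W_\mu$.*

*Proof.* Write $W=W_\mu$ and replace $g$ by $2\mu g$. Then $W=r_{1/2}(c^O)$ for some base $O$, and we seek a base $S$ with $r_{2\ell+2}(c^S)\ge W$. The algorithm uses two parameters $s$ and $\Lambda$, which we enumerate at the end.

*Step 1: separating heavy and light elements.* Let $Z$ attain the minimum in (1) for $r_1(c^O)$. Put $s=\max_{e\in Z}g(e)$, with $s=0$ if $Z=\emptyset$. By (1),
$$W\le r_1(c^O)-g(Z)/2\le r_1(c^O)-s/2.$$
Call $e\in U$ *light* if $g(e)\le s$, and *heavy* otherwise. Split $c^S=a^S+b^S$ into its heavy part $a^S$ and its light part $b^S$, and let $m(S)=|a^S|$. By the equality in (1), a maximizer $y$ for $r_1(c^O)$ agrees with $c^O$ outside $Z$, and hence on all heavy elements. Therefore
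$$a^O\in\mathcal P,\qquad m(O)+r_1(b^O)\ge W+s/2.\tag{6}$$
Subadditivity of $g$ also gives $r_i(b^S)\le iNs$ for all $i$ and $S$. We delete every item $j$ with $a^j\notin\mathcal P$. The base $O$ survives by (6).

*Step 2: penalizing heavy overload.* Let $\sigma$ range over the values of $g(e)$ on heavy elements. Let $a_\sigma^S$ be the restriction of $a^S$ to the elements with $g(e)\le\sigma$, and define
$$\Phi(S):=\sum_\sigma\frac{|a^S_\sigma|-r_\ell(a^S_\sigma)}\sigma.$$
Every term is nonnegative. We claim that
$$\Phi(S)\le1\quad\Longrightarrow\quad a^S\in(\ell+1)\mathcal P.\tag{7}$$
To see this, let $Y$ be a nonempty set of heavy elements and take $\sigma=\max_{e\in Y}g(e)$. Then (1) gives
$$a^S(Y)-\ell g(Y)\le|a^S_\sigma|-r_\ell(a^S_\sigma)\le\sigma\le g(Y).$$

Fix $\Lambda>0$ and form the direct sum of $\mathcal P$ and the polymatroids $(\Lambda/\sigma)\mathcal P$. We apply Theorem 1 to this sum, with $\delta=1/(128k\ell N^3)$. Item $j$ gets the vector $\big(b^j,((\Lambda/\sigma)a^j_\sigma)_\sigma\big)$ and the weight $|a^j|-\sum_\sigma(\Lambda/\sigma)|a^j_\sigma|$. At scale one, the vector of every set has rank at most $Ns+\Lambda N^2$. By (4), $\tau_\ell+\delta\le1/(64k\ell N^3)$. Since $a^O\in\mathcal P$, we obtain a base $S$ with
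$$m(S)+r_\ell(b^S)-\Lambda\Phi(S)\ge m(O)+r_1(b^O)-E,\qquad E:=\frac{Ns+\Lambda N^2}{64k\ell N^3}.\tag{8}$$

*Step 3: removing the error by one swap.* Let $B$ be a base that maximizes $m$. By the base exchange theorem [20], the items of $B\setminus S$ can be matched to those of $S\setminus B$ so that each single swap keeps $S$ a base. Thus at most one swap turns $S$ into a base $S'$ with
$$m(S')\ge(1-1/k)\,m(S)+m(B)/k.\tag{9}$$
Put $\Delta=m(B)-m(O)\ge0$ and $\Gamma=\Delta+\ell Ns$. Inequality (8) implies $\Lambda\Phi(S)\le\Gamma+E$. Let $1/\gamma$ be a common denominator of all entries of the $c^j$ and all values $g(e)$. We show that a suitable $\Lambda$ ensures both $\Phi(S)\le1$ and
$$\max\{m(S)+r_\ell(b^S),\ m(S')\}\ge W.\tag{10}$$

Suppose first that $\Gamma=0$, and take $\Lambda=\gamma$. Then there are no light elements and $E<\gamma$. So $\Phi(S)\le1$, and (8) gives $m(S)>m(O)-\gamma$. Both $m(S)$ and $m(O)$ are multiples of $\gamma$, so $m(S)\ge m(O)\ge W$.

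Now suppose that $\Gamma>0$, and take $\Lambda\in[2\Gamma,4\Gamma]$. Then $E\le\Gamma/(8k\ell N)$, and again $\Phi(S)\le1$. If $E\le s/2$, then (6) and (8) give $m(S)+r_\ell(b^S)\ge W$. Otherwise $\ell Ns\le2\ell NE\le\Gamma/(4k)$, so $\Delta\ge3\Gamma/4$. By (8), $m(S)\ge m(O)-\ell Ns-E\ge m(O)-\Gamma/(2k)$. Then (9) and (6) give
$$m(S')\ge m(O)-\frac\Gamma{2k}+\frac\Delta k\ge m(O)+\frac\Gamma{4k}\ge m(O)+Ns\ge W.$$

*Guarantee.* By (7) and the deletion in Step 1, both $a^S$ and $a^{S'}$ lie in $(\ell+2)\mathcal P$. For $R\in\{S,S'\}$, Lemma 1(a) therefore gives $r_{2\ell+2}(c^R)\ge m(R)+r_\ell(b^R)$. By (10), one of the two bases is as required.

Finally, $s$ has at most $N+1$ possible values. Either $\Gamma=0$ or $\gamma\le\Gamma\le|c^V|+\ell Ng(U)$, so polynomially many values $\Lambda=2^i\gamma$ suffice. We try all pairs, skipping those for which Step 1 leaves no base. We keep the base $R$ with the largest value of $r_{2\ell+2}(c^R)$. $\blacksquare$

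**Theorem 3.** *Under Assumption 1, for every radius and every matroid, one can efficiently find $S\in\mathcal I$ with*
$$F(S)\ge\Omega\Big(\frac{\log\log N}{\log N}\Big)\cdot\mathrm{OPT}.$$

*Proof.* Apply Lemma 3 with $\mu\in[\mu^*,2\mu^*]$. By (2) and (5),
$$F(S)\ge\frac{W_\mu-\rho}{(4\ell+4)\mu}\ge\frac{\mathrm{OPT}}{8\ell+8}.$$
Since $k\le N$, we have $\ell=O(\log N/\log\log N)$. $\blacksquare$

### 5.3. Unions of few independent sets.

**Theorem 4.** *Under Assumption 1, for $\epsilon\in(0,1/2)$, one can find a union $S$ of $1+\lceil\log_2(1/\epsilon)\rceil$ independent sets with $F(S)\ge(1-2\epsilon)\mathrm{OPT}$. The algorithm is deterministic and polynomial in the input size and $1/\epsilon$.*

*Proof.* Take $\mu\in[\mu^*,(1+\epsilon)\mu^*]$ and $\mu'=\mu/(1-\epsilon)$. Put $h(S)=r_{\mu'}(c^S)$, and let the base $O$ attain $W_\mu$. Run the greedy algorithm on $h$ to obtain a base $I$, and let $G=h(I\setminus O)$.

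For $j\in I$, let $\omega_j$ be the marginal gain of $j$ when it was inserted. For $j\notin I$, let $\omega_j=h(I+j)-h(I)$. By submodularity, $I$ is also a greedy base for the weights $\omega$, so it has maximum weight. Hence
$$h(I\cup O)-h(I)\le\omega(O\setminus I)\le\omega(I\setminus O)\le G.$$
Since $\mu'=\mu+\epsilon\mu'$, parts (a) and (c) of Lemma 1 give, for every $S\supseteq I$,
$$h(S\cup O)\ge r_\mu(c^O)+r_{\epsilon\mu'}(c^{I\setminus O})\ge W_\mu+\epsilon G.$$
So the gap $W_\mu+\epsilon G-h(S)$ is at most $G$ when $S=I$.

As in [23], we now repeatedly add to $S$ a greedy base for the function $h(S\cup\cdot)-h(S)$. Greedy is a $1/2$-approximation [12], so each round at least halves a positive gap. After $\lceil\log_2(1/\epsilon)\rceil$ rounds, $h(S)\ge W_\mu$. By (2) and (5), $F(S)\ge\mu^*\mathrm{OPT}/\mu'\ge(1-2\epsilon)\mathrm{OPT}$. $\blacksquare$

### 5.4. Continuous states.

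**Lemma 4.** *Suppose Assumption 1 holds with $\Xi=[0,1]^A$, and $u$ is $L$-Lipschitz in each coordinate. For $\delta,\epsilon\in(0,1]$, one can compute a grid that contains the samples and has $O(n+\delta^{-1}|A|\log(2+L/\epsilon))$ points per coordinate, such that the objective $F'$ on the grid satisfies*
$$F\le F'\le(1+\delta)F+\epsilon$$
*at every radius. The time is polynomial in the input size, $1/\delta$ and $\log(2+L/\epsilon)$.*

The proof is in Appendix B. With $\delta=\epsilon$, Theorems 2 and 4 carry over to continuous states, up to a factor $1+\epsilon$ and an additive error $\epsilon$. With $\delta=1$, Theorem 3 gives the following.

**Corollary 2.** *In the setting of Lemma 4, let $N'=n|A|\log(2+L/\epsilon)$. In time polynomial in $N'$ and the bit lengths, a randomized algorithm finds $S\in\mathcal I$ with*
$$F(S)\ge\Omega\Big(\frac{\log\log N'}{\log N'}\Big)\cdot\mathrm{OPT}-\epsilon.$$

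## 6. Hardness of approximation.

### 6.1. Matching lower bounds.

A label cover instance is a distribution on the edges $e=(x,y)$ of a bipartite multigraph, together with a map $\pi_e$ from left labels to right labels for each edge. Its value is the maximum, over labelings of the vertices, of the probability that $\pi_e$ maps the label of $x$ to the label of $y$. Dinur and Steurer [7, Corollary 1.4] proved the following. For every constant $C$, given an instance of size $M$ with alphabets of size at most $M$, it is NP-hard to distinguish value $1$ from value at most $(\log M)^{-C}$.

Take $C=8$, $K=\lfloor\log M/\log\log M\rfloor$ and $\delta=K^{-7}$, with $M$ large. We normalize the instance in three steps.

1. Round the edge probabilities down to multiples of $1/(2M)$ and renormalize. This gives an unweighted multigraph and at most doubles the value.
2. Replace each left vertex $x$ by $2\deg(x)/\delta$ copies. Draw an edge by choosing a uniform copy and then a uniform edge of the original vertex. This preserves the value.
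3. If $\pi_e$ is undefined on some labels, send them to a new right label reserved for the left end of $e$. This adds at most $\delta/2$ to the value.

The value is now either $1$ or at most $\delta$. The left end of a random edge is uniform on the set $X$ of left vertices. Given the right end, each left vertex has probability at most $\delta$.

We create a movie $(x,a)$ for every $x\in X$ and every left label $a$, and set $k=|X|$. A random user is drawn as follows. Choose the right end $y$ of a random edge. Given $y$, choose independent edges $e_1,\dots,e_K$ at $y$, with left ends $x_1,\dots,x_K$. Choose a uniformly random map $\phi$ from right labels to $[K]$. The user rates $(x,a)$ as $1$ if
$$x=x_s\ \text{ and }\ \phi(\pi_{e_s}(a))=s\quad\text{for some }s\in[K],$$
and as $0$ otherwise. Let $\nu_S$ be the number of movies in $S$ that the user rates $1$, and let $S_x=\{a:(x,a)\in S\}$.

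**Lemma 5.** *If the value is $1$, some set $S$ with $|S_x|=1$ for all $x$ has $\nu_S=1$ for every user. If the value is at most $\delta$, then:*

(a) *for all $|S|\le k$ and integers $\ell\ge1$, we have $\mathbb E\min\{1,\nu_S/\ell\}\le(1-\tau_\ell)/\ell+4/K$;*

(b) *if $|S|=k$ and $|S_x|<K$ for all $x$, then $\mathbb P(\nu_S\ge K)\ge M^{-3}$.*

*Proof.* If $S$ encodes a perfect labeling, all $K$ chosen labels project to the label $b$ of $y$. Exactly one index, $s=\phi(b)$, then contributes to $\nu_S$.

(a) Since $\mathbb E|S_{x_s}|\le1$, the probability that some list $S_{x_s}$ has more than $K^2$ labels is at most $1/K$. For $s\ne s'$, let $\beta$ be the probability that both lists have at most $K^2$ labels and their projections intersect. Consider the following random labeling. Each $x$ takes a uniform label from $S_x$. Each $y$ draws an edge at $y$ and takes the projection of a uniform label from the list at its left end. Empty lists give arbitrary labels. The expected value of this labeling is at least $\beta/K^4$, so $\beta\le K^4\delta$. Hence the projected lists are pairwise disjoint, except with probability $1/K+K^6\delta=2/K$.

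Condition on edges for which they are disjoint, and put $J=\sum_s|S_{x_s}|$. Then $\nu_S\le\sum_bn_bI_b$, where $b$ ranges over the projected labels and $n_b$ counts the list entries that project to $b$. The $I_b$ are independent Bernoulli variables of mean $1/K$, and $\sum_bn_b=J$. By Jensen's inequality, replacing $n_bI_b$ with a sum of $n_b$ independent copies of $I_b$ cannot decrease the mean of a concave function. Each copy is stochastically dominated by $\mathrm{Poi}(1/(K-1))$. So the conditional mean of $\min\{\ell,\nu_S\}$ is at most $\psi(J/(K-1))$, where
$$\psi(t)=\mathbb E\min\{\ell,\mathrm{Poi}(t)\}.$$
Since $\psi'(t)=\mathbb P(\mathrm{Poi}(t)<\ell)$, the function $\psi$ is increasing, concave and $1$-Lipschitz. Using $\mathbb EJ\le K$, we obtain
$$\mathbb E\min\{\ell,\nu_S\}\le1-\tau_\ell+\frac1{K-1}+\frac{2\ell}K,$$
which implies (a).

(b) At least a fraction $1/K$ of the left vertices have nonempty lists. Fix one label from each such list. Given $y$, let $\alpha_y$ be the probability that an edge has a labeled left end. Let $\beta_y$ be the largest probability that its label projects to any one right label. Then $\mathbb E\alpha_y\ge1/K$ and $\mathbb E\beta_y\le\delta$.

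Given $y$ and the earlier edges, the next edge has a labeled left end that is new, and a projected label that is new, with probability at least $\alpha_y-K\beta_y-K\delta$. This quantity has mean at least $1/(2K)$. By Jensen's inequality, all $K$ edges have this property with probability at least $(2K)^{-K}$. In that event, $\phi$ sends the $s$-th projected label to $s$ for all $s$ with probability $K^{-K}$. Hence $\mathbb P(\nu_S\ge K)\ge(2K^2)^{-K}\ge K^{-3K}\ge M^{-3}$. $\blacksquare$

**Theorem 5.** *Fix $p$ and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider movie recommendation with $n\ge d$ equally weighted samples. No randomized polynomial-time algorithm achieves any of the following guarantees.*

(a) *$F(S)\ge C_p\dfrac{\log\log n}{\log n}\mathrm{OPT}-n^{-2}$ for all large $n$, where $C_p$ is a constant. This holds for $\Xi=\{0,1\}^V$ and for $\Xi=[0,1]^V$.*

(b) *$F(S)\ge(\alpha(\kappa)+\epsilon)\mathrm{OPT}$ on instances with $\Xi=\{0,1\}^V$ and $\mathrm{OPT}\ge\kappa\,\mathrm{OPT}_0$, for any fixed $\kappa\in(0,1)$ and $\epsilon>0$.*

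(c) *$F_{\theta'}(S)\ge\big(\frac{1-\tau_\ell}\ell+\epsilon\big)\mathrm{OPT}$ with $\Xi=\{0,1\}^V$ and $\theta'=(1-\tau_\ell-\epsilon')^{1/p}\theta$, for any fixed $\ell$ and $\epsilon>0$ and all sufficiently small $\epsilon'\ge0$.*

*Proof.* Draw $10dM^3$ independent users. Suppose the label cover value is at most $\delta$. By Hoeffding's inequality and a union bound over all $S$ and all $\ell\le d$, the sample has two properties with probability $1-o(1)$. First, Lemma 5(a) holds for the empirical mean, with $5/K$ in place of $4/K$. Second, every set in Lemma 5(b) has a sampled user with $\nu_S\ge K$.

(a) For each $x\in X$, add a user who rates exactly the movies $(x,\cdot)$ as $1$. Then add users who rate a single movie as $1$, until every movie is rated $1$ by the same number $D$ of users. The total number $n$ of users is polynomial in $M$, so $K=\Theta(\log n/\log\log n)$. Set $\rho=(kD-1)/n$.

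If $|S|<k$, the adversary can erase all ratings in $S$, so $F(S)=0$. If $|S|=k$, let $\bar\nu_S$ be the maximum of $\nu_S$ over the $n$ users. We claim that
$$\frac1{pn\bar\nu_S}\le F(S)\le\frac1{n\bar\nu_S}.\tag{11}$$
For the upper bound, erase all ratings in $S$, except on a fraction $1/\bar\nu_S$ of the mass of one user who attains $\bar\nu_S$. This costs exactly $\rho$. For the lower bound, moving a user to a point of utility $t$ costs at least $\nu_S(1-t)^p\ge\nu_S-p\bar\nu_St$. Taking expectations gives $\rho\ge kD/n-p\bar\nu_S\,\mathbb Et$, which proves (11).

If the label cover value is $1$, some set has $\bar\nu_S=1$, so $\mathrm{OPT}\ge1/(pn)$. An algorithm with ratio $3p/K$ and additive error $n^{-2}$ then returns a set with $F(S)>1/(Kn)$. By (11), this set has $|S|=k$ and $\bar\nu_S<K$. If the value is at most $\delta$, no such set exists: either some $|S_x|\ge K$, or the second property of the sample applies. Inspecting the output therefore distinguishes the two cases.

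(b) Use only the sampled users. For binary ratings, identity (12) in Appendix A shows that $r_\mu(c^S)$ is the empirical mean of $\min\{\mu,\nu_S\}$. The quotient in (2) increases on $(0,1]$ and is monotone between consecutive integers. Its numerator is constant for $\mu\ge d$. A positive supremum is thus attained at an integer in $[d]$, and $F(S)$ is easy to compute.

If the label cover value is $1$, then $\mathrm{OPT}_0=1$ and $\mathrm{OPT}\ge1-\rho$. If it is at most $\delta$, every feasible set satisfies
$$F(S)\le\max_{i\ge1}\frac{1-\tau_i-\rho}i+\frac5K.$$
For $\rho=1-\kappa$ these two bounds are $\kappa$ and $\kappa\alpha(\kappa)+5/K$. Since $K\to\infty$, ratio $\alpha(\kappa)+\epsilon$ would distinguish the two cases. Both bounds are continuous in $\rho$, so we may decrease $\rho$ slightly to make it rational.

(c) The sequence $1-\tau_i$, $i\ge0$, starts at $0$ and is strictly increasing and strictly concave. The line through its values at $\ell$ and $\ell+1$ thus lies above the whole sequence and has an intercept $\rho'\in(0,1-\tau_\ell)$. Hence $\max_i(1-\tau_i-\rho')/i=(1-\tau_\ell-\rho')/\ell$. Use the instance of (b) with $\rho=\rho'/(1-\tau_\ell)$. In the first case, $\mathrm{OPT}\ge1-\rho$. In the second, every feasible set has value at most $(1-\rho)(1-\tau_\ell)/\ell+5/K$ under the budget $\rho'$. By continuity, the gap persists for a nearby rational $\rho$ and for small $\epsilon'$. $\blacksquare$

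Parts (b) and (c) show that our constants are optimal under Assumption 1. We leave open whether better constants are possible in the special case of movie recommendation with continuous ratings and $p=2$.

### 6.2. The role of the assumptions.

**Proposition 2.** *In each of the following settings, it is NP-hard to decide whether $\mathrm{OPT}>0$ under a cardinality constraint.*

(a) *Movie recommendation with transport cost $\|\xi-\zeta\|_{p'}^p$, for any fixed $p'\in[1,\infty]$ with $p'\ne p$.*

(b) *The ball $\mathcal B_2(Q,\theta)$ around a single sample, with a nonnegative utility that is monotone submodular in $S$ and linear in $\xi$.*

*Proof.* (a) Given a graph of maximum degree $D$, let the movies be its vertices. For each edge, create a user who rates exactly its two ends as $1$. Add users who rate a single movie as $1$, until every movie has $D$ such users. Put $t=p/p'\ne1$, with the convention $0^0=0$. Then $F(S)>0$ exactly when $\rho$ is smaller than the cost of erasing all ratings in $S$. For $|S|=k$, this cost is
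$$\frac1n\sum_{\text{users}}\nu_S^{\,t}=\frac{kD+(2^t-2)\,e(S)}n,$$
where $e(S)$ is the number of edges inside $S$. For a suitable rational $\rho$, positivity means that $S$ spans no edge if $t<1$, and that $S$ is a clique if $t>1$.

(b) Given sets $C_j\subseteq A$, let $\Xi=[0,1]^A$ and let $f(S,\xi)$ be the sum of $\xi_a$ over $a\in\bigcup_{j\in S}C_j$. Let the single sample be the all-ones vector, and take $\rho=|A|-1$. Then $F(S)>0$ exactly when the sets $C_j$, $j\in S$, cover $A$. $\blacksquare$

## Appendix A. Proofs from Section 3.

*Proof of Lemma 1.* Monotonicity and (c) follow from the minimum in (1). For (a), add the two maximizers and use $\mu\mathcal P+\mu'\mathcal P=(\mu+\mu')\mathcal P$.

For (b), let $Z$ and $Z'$ be minimizers for $r_\mu(w+v)$ and $r_\mu(w')$. Checking each element separately gives
$$w\big(U\setminus(Z\cap Z')\big)+(w'+v)\big(U\setminus(Z\cup Z')\big)\le(w+v)(U\setminus Z)+w'(U\setminus Z').$$
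Adding $\mu g(Z\cap Z')+\mu g(Z\cup Z')\le\mu g(Z)+\mu g(Z')$ shows that $r_\mu(w)+r_\mu(w'+v)\le r_\mu(w+v)+r_\mu(w')$. $\blacksquare$

*Proof of Proposition 1.* Let
$$U=\{(i,a,t):\ i\in[n],\ a\in A,\ t\in\Xi_a,\ 0<t\le\xi^i_a\}.$$
For $Z\subseteq U$, let $\zeta^i(Z)_a$ be the largest $t$ with $(i,a,t)\in Z$, or $0$ if there is none. Define $g(Z)=\sum_iq_i\,u(\zeta^i(Z))$. We have $\zeta^i(Z\cup Z')=\zeta^i(Z)\vee\zeta^i(Z')$ and $\zeta^i(Z\cap Z')\le\zeta^i(Z)\wedge\zeta^i(Z')$. Hence $g$ is monotone and submodular.

Let $t^-$ denote the predecessor of $t$ in $\Xi_a$. Set
$$c^j_{(i,a,t)}=q_i\big[(\xi^i_a-t^-)^p-(\xi^i_a-t)^p\big]\quad\text{if }a\in A_j,$$
and $c^j_{(i,a,t)}=0$ otherwise. Let $U_S$ be the support of $c^S$. Then $g(U_S)=F_0(S)$, so (1) gives $r_\mu(c^S)\le\mu F_0(S)$.

In the minimum (1) for $r_\mu(c^S)$, we may take $Z\subseteq U_S$. We may also close $Z$ downward in $t$, since this leaves $g(Z)$ unchanged. Such sets correspond exactly to choices of $\zeta^i\in\Xi$ with $\zeta^i\le(\xi^i)^S$, and $c^S(U\setminus Z)$ telescopes to $\sum_iq_i\|(\xi^i)^S-\zeta^i\|_p^p$. An adversary gains nothing by raising a coordinate or by changing an unselected block. Therefore
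$$r_\mu(c^S)=\sum_{i\in[n]}q_i\min_{\zeta\in\Xi}\big\{\mu f(S,\zeta)+\|\xi^i-\zeta\|_p^p\big\}.\tag{12}$$

Since $\Xi$ is finite, $F(S)$ is the value of a linear program over couplings. Dualizing its budget constraint gives
$$F(S)=\max_{\lambda\ge0}\Big\{\sum_{i\in[n]}q_i\min_{\zeta\in\Xi}\big\{f(S,\zeta)+\lambda\|\xi^i-\zeta\|_p^p\big\}-\lambda\rho\Big\}.$$
The choice $\lambda=0$ gives $0$. For $\lambda=1/\mu$, identity (12) gives the quotient in (2). This proves (2), and the supremum is attained when $F(S)>0$.

Elements with $g(e)=0$ can be deleted without changing any rank. A positive quotient requires $\rho<r_\mu(c^S)\le\mu g(U)$. For $\mu\ge|c^V|/\min_eg(e)$ we have $c^S\in\mu\mathcal P$, so a positive quotient is decreasing there. This gives the stated interval. $\blacksquare$

## Appendix B. Proofs from Section 5.

*Proof of Lemma 4.* For each coordinate $a$, put $\psi_a(t)=u(te_a)+\epsilon$. Choose points $0=t_0<\dots<t_r=1$ such that each ratio $\psi_a(t_{i+1})/\psi_a(t_i)$ is at most $1+\delta/|A|$ and, except for the last, at least $1+\delta/(2|A|)$. Since $\epsilon\le\psi_a\le L+\epsilon$, we have $r=O(\delta^{-1}|A|\log(2+L/\epsilon))$. Each point is found by bisection to accuracy $\delta\epsilon/(2|A|L)$. Then add the $n$ sample values.

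Restricting the adversary to the grid gives $F\le F'$. Conversely, take a feasible coupling $(\xi,\zeta)$ with $\xi\sim Q$. We may assume $\zeta\le\xi$. Round $\zeta$ up to the nearest grid point $\zeta'$. Since $\xi$ is on the grid, $\zeta\le\zeta'\le\xi$, so the transport cost does not increase. Raise the coordinates one at a time and use submodularity of $u$. With sums over the coordinates of the items in $S$,
$$f(S,\zeta')-f(S,\zeta)\le\sum_a\big(\psi_a(\zeta'_a)-\psi_a(\zeta_a)\big)\le\frac\delta{|A|}\sum_a\psi_a(\zeta_a)\le\delta\big(f(S,\zeta)+\epsilon\big).$$
Taking expectations gives $F'\le(1+\delta)F+\epsilon$. $\blacksquare$
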